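\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Fl}{\mathcal{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mix}[1]{\norm{#1}_{\mathrm{mix}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle_\mu}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{Learning the Value Function by Gradient Descent Takes Half a Model
for Non-Reversible Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning (TD) finds the value function of a policy on
$n$ states with $n$ parameters. Ollivier proved that for reversible
policies, TD is a stochastic gradient descent. For other policies it is
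not, but one may hope for a different loss, perhaps with auxiliary
parameters, whose minimizer gives the value function.

We determine the exact cost of such a loss on observed transitions: it
takes $n(n-1)/2+1$ parameters, \emph{half as many as a full model} of the
environment. The lower bound covers nonconvex and nonsmooth losses, all
usual architectures, any decoding of the minimizer, and any finite
sequence of minimizations. It stays quadratic when the rewards are known
and only the value of one state is wanted. It is attained by an explicit
loss with no spurious local minimum.

For the optimal action values with $A$ actions, a single loss needs
$n^2A-n(n-1)/2$ parameters, out of $n^2A$ for the model. In this sense,
no model-free algorithm finds these values by gradient descent on single
transitions.

If a relative error $\varepsilon$ is allowed and the decay factor
$\gamma$ is close to $1$, least-squares methods must fit about
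$\ln(1/\varepsilon)/\sqrt{2(1-\gamma)}$ functions of the state. Repeated
regression in Ollivier's mixed Dirichlet norm achieves this.
\end{abstract}

Supervised learning minimizes the average of a loss over the data, and
for this reason it can be combined with any function approximator.
Temporal difference learning is not of this form \cite{Bar93}, and it can
diverge with nonlinear approximators \cite{TVR97}. Ollivier \cite{Oll18}
found an exception: if the Markov chain of the policy is reversible, TD is
the gradient descent of a Dirichlet-type norm of the error.

Is there a loss for the other policies? Each known candidate gives
something up. The squared Bellman gap \cite{Bai95} has the wrong minimizer
unless two successors of the same state can be drawn. Gradient TD
\cite{SMP09} learns a second function, and looks for a saddle point rather
than a minimum \cite{LLG15}. Kernel losses \cite{FLL19} use pairs of
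independent transitions. Monte Carlo regression uses infinite
trajectories, and fitted value iteration uses infinitely many regressions.

The known negative results concern particular updates or objectives. The
TD update is not a gradient for non-reversible chains \cite{Bar93,BB20},
although it is a ``gradient splitting'' \cite{LO21}. The Bellman error
cannot be learned from aliased states \cite[\S11.6]{SB18}. None of this
excludes a better loss with a few auxiliary outputs. Some loss certainly
works, since one can fit the transition matrix and then solve the Bellman
equation. So the real question is how many parameters are needed.

We prove that the answer is half the number of parameters of the model
(Theorem~\ref{thm:main}). Besides one parameter per state, a loss needs
one for each independent way of breaking reversibility, that is, for each
independent cycle in the graph of transitions. Asking for a single value
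hardly helps (Theorem~\ref{thm:scalar}), nor do multi-step losses of
bounded length (Corollary~\ref{cor:multi}). For action values, a single
loss must be almost as large as the whole model (Theorem~\ref{thm:Q}).
These results are about exact minimizers. For least-squares methods we
also find the optimal tradeoff between size and accuracy
(Theorem~\ref{thm:ls}).

In statistics, the number of parameters needed to obtain a quantity by
loss minimization is called its \emph{elicitation complexity}
\cite{LPS08,FK21}. The standard lower bounds count the linear constraints
on the data distribution needed to fix the quantity. They cannot exceed
$n$ here, because the Bellman equation consists of $n$ such constraints.
Symmetry of the Hessian is known to be a further obstruction in
low-dimensional examples \cite{Osb85,FZ16,FK21}, and we use this idea in
Section~\ref{sec:Q}. Our main tool is a different one: the derivatives of
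a minimizer with respect to the data can only have \emph{real poles}
(Lemma~\ref{lem:poles}).

A last relative is Rabin's quadratic lower bound for solving linear
systems by adaptively chosen scalar products \cite{Rab72}. Loss
minimization is a more general primitive: a scalar product minimizes a
one-parameter loss, while a whole positive definite system is solved by
one loss with $n$ parameters.

\section{Notation and Background}

\paragraph{Transitions and values.} We fix a set of $n\geq2$ states, a
positive distribution $\mu$ on it, and a decay factor $0<\gamma<1$. An
observation is a transition $\omega=(s,r,s')$. Its law $\xi$ is
\emph{on-policy} if $s$ and $s'$ both have law $\mu$. The transition
matrix $P(s,s')$ and the mean reward $R(s)=\E[r\mid s]$ are linear in
$\xi$. The value function is
\begin{equation}
V=ZR,\qquad Z:=(\Id-\gamma P)^{-1}.
\end{equation}
The learner may know $\mu$, and unless stated otherwise $r\in\{0,1\}$.
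Both conventions only strengthen the lower bounds.

Set $\scal fg:=\sum_s\mu(s)f(s)g(s)$, and let $P^*$ be the adjoint of $P$
for this product. The Dirichlet norm is
$\norm f_{\mathrm{Dir}}^2:=\frac12\E(f(s')-f(s))^2$, and the mixed norm of
\cite{Oll18} is
\begin{equation}
\label{eq:mix}
\mix f^2:=\gamma\norm f_{\mathrm{Dir}}^2+(1-\gamma)\norm f_\mu^2
=\scal f{(\Id-\gamma P)f}.
\end{equation}
The policy is \emph{reversible} if $P=P^*$. In that case the loss
\begin{equation}
\label{eq:revloss}
\ell(f;s,r,s'):=\tfrac\gamma2\,(f(s')-f(s))^2+(1-\gamma)f(s)^2-2rf(s)
\end{equation}
has expectation $\mix{f-V}^2-\mix V^2$. This is the objective that TD
descends in \cite{Oll18}. It has $n$ parameters.

\paragraph{Currents.} Let $\mathcal G$ be a connected unoriented graph on
the states, with $e$ edges. A law is \emph{on $\mathcal G$} if $s'$ is
always equal or adjacent to $s$. A \emph{current} is a matrix $\Delta$
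supported on the edges such that
\begin{equation}
\mu(s)\Delta(s,s')=-\mu(s')\Delta(s',s),\qquad \sum_{s'}\Delta(s,s')=0.
\end{equation}
Adding a small current to $P$ makes mass circulate around cycles without
changing $\mu$. Currents satisfy $\Delta^*=-\Delta$, and they form the
cycle space of $\mathcal G$, of dimension $e-n+1$.

A model $(P,R)$ on $\mathcal G$ therefore has $2e+1$ parameters: $e$ for
the reversible part $(P+P^*)/2$, then $e-n+1$ for the current $(P-P^*)/2$,
and $n$ for the rewards.

\paragraph{Tame functions.} Counting parameters requires some regularity,
since otherwise one real number can encode many. We call a set or function
\emph{tame} if it can be defined from real polynomials and the exponential
by finitely many inequalities, logical operations and quantifiers. This
includes finite neural networks with ReLU, sigmoid, softmax or
normalization layers, composed with any of the usual losses. Tame
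functions need not be convex or even continuous.

Tame sets form an o-minimal structure \cite{Wil96}; any other o-minimal
expansion of the real field would do. We use three standard facts
\cite[Ch.~4, 6, 7]{vdD98}.
\begin{enumerate}
\item[(T1)] A tame map does not increase dimension.
\item[(T2)] For each finite $r$, a tame function on an open set is $C^r$
on a dense open subset.
\item[(T3)] In a tame family of nonempty sets, one can choose an element
of each set as a tame function of the index.
\end{enumerate}

\paragraph{Loss minimization schemes.} A \emph{scheme} consists of tame
parameter sets $\Theta_1,\dots,\Theta_J$, tame real-valued losses
$\ell_j(\theta_1,\dots,\theta_j;\omega)$, and an arbitrary output function
of $(\theta_1,\dots,\theta_J)$. Given a law $\xi$, stage $j$ selects
\begin{equation}
\theta_j\in\operatorname*{arg\,min}_{\theta\in\Theta_j}\
\E_{\omega\sim\xi}\,\ell_j(\theta_1,\dots,\theta_{j-1},\theta;\omega).
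\end{equation}
The \emph{size} of the scheme is $\sum_j\dim\Theta_j$. With $J=1$ this is
the problem that stochastic gradient descent tries to solve. Several
stages allow for target networks or for features learned beforehand.

The scheme \emph{computes} a quantity $F(\xi)$ on a set $\U$ of laws if,
for each $\xi\in\U$ and however ties are broken, all the minima are
attained and the output is $F(\xi)$. In each statement below, the laws
under consideration span a finite-dimensional affine space $\X$, and
``open'' means open in $\X$.

\section{Loss Minimization for Non-Reversible Policies}

For reversible policies, \eqref{eq:revloss} is a scheme of size $n$. We
claim that this breaks down in every neighborhood of every policy, as soon
as the graph has cycles.

\begin{thm}
\label{thm:main}
Let $\mathcal G$ be a connected graph with $n$ states and $e$ edges. Any
scheme that computes $V$ on a nonempty open set of on-policy laws on
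$\mathcal G$ has size at least $e+1$.

For the complete graph this bound is $n(n-1)/2+1$, and it is attained by a
single smooth loss. This loss computes $V$ for all on-policy laws, and its
expectation has exactly one local minimum.
\end{thm}

For a tree, all policies are reversible and $e+1=n$, so the bound is
attained there too. For the complete graph, consider a network with $m$
outputs per state and a loss that depends on these outputs. Whatever its
capacity, it has at most $mn$ effective parameters, so it needs
$m>(n-1)/2$. No fixed number of auxiliary outputs is enough.

The cost does not come from learning the rewards, nor from the size of the
answer.

\begin{thm}
\label{thm:scalar}
Fix a state $s_0$ and a nonconstant reward function $R$, known to the
learner, with $r=R(s)$. Among all transition matrices with stationary
distribution $\mu$, take any nonempty open set. Any scheme that computes
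the single number $V(s_0)$ on this set has size at least $(n-1)(n-2)/2$.
\end{thm}

The mechanism is as follows. A minimizer with $d$ parameters stays
constant when the law moves in some affine subspace of codimension at most
$d$. If $d$ is too small, this subspace contains a line $P+t\Delta$ with
$\Delta$ a current. Along this line, the sensitivity of the minimizer to
the data is given by an inverse Hessian. Hessians are symmetric, so as a
function of $t$ this sensitivity has real poles. The sensitivity of $V$ is
$(\Id-\gamma P-t\gamma\Delta)^{-1}$, and currents are antisymmetric, so it
has a non-real pole.

To make this rigorous, we first remove ties, kinks and redundant
parameters.

\begin{lem}
\label{lem:normal}
Suppose that a scheme of size $d$ computes a $C^2$ function $F$ on a
nonempty open set $\U$. Then there are an integer $k\leq d$, a law
$\xi_0\in\U$, a $C^2$ map $\xi\mapsto x(\xi)\in\R^k$ defined near $\xi_0$,
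and a $C^2$ map $G(x,\xi)\in\R^k$ defined for $x$ near $x_0:=x(\xi_0)$ and
all $\xi\in\X$, such that:
\begin{enumerate}
\item[(a)] $G$ is affine in $\xi$ with surjective linear part, and
$G(x(\xi),\xi)=0$;
\item[(b)] $\partial_xG$ is block triangular, with one diagonal block per
stage; these blocks are symmetric for all $(x,\xi)$, and positive definite
when $x=x(\xi)$;
\item[(c)] $F(\xi)=f(x(\xi))$ for some $C^2$ function $f$.
\end{enumerate}
\end{lem}

By the implicit function theorem, (a) and (b) imply that $x(\cdot)$ is a
submersion, and that near $(x_0,\xi_0)$ the equation $G(x,\xi)=0$ is
equivalent to $x=x(\xi)$.

\begin{proof}
We add the stages one at a time, starting from $k=0$. At each step we may
pass to a smaller open set and move $\xi_0$ into it. Suppose that for the
first $j-1$ stages we have tame maps $x$ and $G$ satisfying (a) and (b).
Suppose also that we have a tame map $x\mapsto\theta_{<j}(x)$ such that
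$\theta_{<j}(x(\xi))$ is a valid sequence of minimizers for $\xi$.

Choose affine coordinates $\xi=(\xi',u)$ such that $\partial_{\xi'}G$ is
invertible. Solving $G(x,\xi)=0$ for $\xi'$ gives $\xi=\Xi(x,u)$ with
$\Xi$ affine in $u$, and $(x,u)$ are local coordinates on $\X$. Set
\begin{equation}
\Phi(x,u):=\min_{\theta\in\Theta_j}\
\E_{\omega\sim\Xi(x,u)}\,\ell_j(\theta_{<j}(x),\theta;\omega).
\end{equation}
This function is tame. It is concave in $u$, being a minimum of affine
functions. By (T2) we may assume that $\Phi$ is $C^4$. Passing to the set
where the rank of $\partial_u^2\Phi$ is maximal, we may assume that this
rank is a constant $k_j$.

If $\theta$ is a minimizer at $(x,u)$, its expected loss, as an affine
function of $u$, is the tangent plane to $\Phi(x,\cdot)$ at that point. So
for fixed $x$, the image of $\partial_u\Phi(x,\cdot)$ lies in a tame image
of $\Theta_j$. It has dimension $k_j$, so (T1) gives
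$k_j\leq\dim\Theta_j$.

A semidefinite matrix of rank $k_j$ has a definite principal block of that
size. So we can split $u=(u_1,u_2)$, with $u_1\in\R^{k_j}$ and
$\partial^2_{u_1}\Phi$ negative definite. Put $y:=\partial_{u_1}\Phi$.
Then $(x,y,u_2)$ are local coordinates; we restrict them to a box.

In these coordinates the tangent plane does not depend on $u_2$. Indeed,
for fixed $x$ the map $(y,u_2)\mapsto\partial_u\Phi=(y,\partial_{u_2}\Phi)$
has rank $k_j$, so the slope does not depend on $u_2$. Neither does the
intercept $\Phi-u\cdot\partial_u\Phi$, whose differential is
$-u\cdot d(\partial_u\Phi)$. Hence the tangent plane has the form
\begin{equation}
\Lambda(x,y;u)=a(x,y)+y\cdot u_1+b(x,y)\cdot u_2
\end{equation}
with $a$ and $b$ tame and $C^3$. By (T3), choose $\theta_j(x,y)$ whose
expected loss is $\Lambda(x,y;\cdot)$. It is a minimizer for every law
with coordinates $(x,y,u_2)$.

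For fixed $(x,u)$ we have $\Lambda(x,y;u)\geq\Phi(x,u)$ for all $y$, with
equality at $y=\partial_{u_1}\Phi(x,u)$. So $G_j:=\partial_y\Lambda$
vanishes there. Differentiating this identity in $u_1$ gives
\begin{equation}
\Id+\partial_y^2\Lambda\;\partial^2_{u_1}\Phi=0.
\end{equation}
Thus $\partial_yG_j=\partial_y^2\Lambda$, which is always symmetric, is
positive definite there.

Now append $y$ to $x$ and $G_j$ to $G$. The map $G_j$ is affine in $\xi$,
does not depend on $\xi'$, and has $\partial_{u_1}G_j=\Id$, so (a) still
holds. The old $G$ does not depend on $y$, so (b) still holds.

After the last stage the output depends on $\xi$ only through $x(\xi)$, so
$F=f\circ x$. Since $x(\cdot)$ is a $C^2$ submersion, $f$ is $C^2$.
\end{proof}

Let $\Fl$ be the space of directions $\zeta$ such that
$G(x_0,\xi_0+\zeta)=0$. It has codimension $k\leq d$.

\begin{lem}
\label{lem:poles}
Let $\zeta\in\Fl$ and $\xi_t:=\xi_0+t\zeta$. For small real $t$, the value
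$F(\xi_t)$ is constant. Moreover every first or second partial derivative
of $F$ at $\xi_t$, in any fixed directions of $\X$, agrees with a rational
function of $t$ that has no pole in $\mathbb C\setminus\R$.
\end{lem}

\begin{proof}
We have $G(x_0,\xi_t)=0$, so $x(\xi_t)=x_0$ and $F(\xi_t)=f(x_0)$.

The matrix $K(t):=\partial_xG(x_0,\xi_t)$ is affine in $t$ and block
triangular. Each diagonal block is $H_0+tH_1$, with $H_0$ positive
definite and $H_1$ symmetric. Such a block is singular only if $-1/t$ is
an eigenvalue of the symmetric matrix $H_0^{-1/2}H_1H_0^{-1/2}$. So
$K(t)^{-1}$ has only real poles.

Write $G_\eta(x)$ for the linear part of $G(x,\cdot)$ applied to a
direction $\eta$. Differentiating $G(x(\xi),\xi)=0$ at $\xi_t$ gives
\begin{align}
K(t)\,\partial_\eta x&=-G_\eta,\\
K(t)\,\partial_\eta\partial_{\eta'}x&=
-\partial_x^2G(x_0,\xi_t)[\partial_\eta x,\partial_{\eta'}x]
-(\partial_xG_\eta)\,\partial_{\eta'}x-(\partial_xG_{\eta'})\,\partial_\eta x,
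\end{align}
where $G_\eta$, $G_{\eta'}$ and their derivatives are taken at $x_0$. So
the first two derivatives of $x$ are polynomials in $t$ and in the entries
of $K(t)^{-1}$. By the chain rule the same holds for $f\circ x$, because
the derivatives of $f$ are taken at the fixed point $x_0$.
\end{proof}

Value functions do not have this property.

\begin{lem}
\label{lem:current}
If $P$ has stationary distribution $\mu$ and $\Delta$ is a nonzero
current, then $Z(t):=(\Id-\gamma P-t\gamma\Delta)^{-1}$ has a non-real
pole.
\end{lem}

\begin{proof}
We have $Z(t)=(\Id-t\gamma B)^{-1}Z$ with $B:=Z\Delta\neq0$. So we must
show that $B$ has a non-real eigenvalue.

If $Bf=\lambda f$ with $\lambda$ and $f\neq0$ real, then \eqref{eq:mix}
gives $\lambda\mix f^2=\scal f{\Delta f}=0$. So the only possible real
eigenvalue is $0$.

Next suppose that $B^2f=0$, and set $g:=Bf$. Then $\Delta g=0$, so
$\mix g^2=\scal g{\Delta f}=-\scal{\Delta g}f=0$. Hence $\ker B^2=\ker B$.
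As $B\neq0$, it is not nilpotent, so it has a nonzero eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} A direction $\zeta$ of $\X$ changes $(P,R)$ by some
$(\Delta,\beta)$, linearly in $\zeta$. Every pair made of a current
$\Delta$ and a vector $\beta\in\R^n$ arises in this way: put $\Delta$ on
the transitions with $r=0$, and obtain $\beta$ by moving mass from
$(s,0,s)$ to $(s,1,s)$. These directions form a space of dimension
$(e-n+1)+n=e+1$.

If the size is at most $e$, this space contains a nonzero $\zeta\in\Fl$.
If $\Delta=0$, then $V(\xi_t)=V(\xi_0)+tZ\beta$ is not constant. If
$\Delta\neq0$, then the derivative of $V$ with respect to the rewards at
$\xi_t$ is $Z(t)$, which has a non-real pole by Lemma~\ref{lem:current}.
Both cases contradict Lemma~\ref{lem:poles}.

\emph{Upper bound.} Let $p:=n-1$, and let the coordinates of
$\phi(s)\in\R^p$ be a basis of the functions with mean $0$ under $\mu$.
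The parameters are a number $c$ and a $p\times(p+1)$ matrix $O$ with
orthonormal rows. They range over a manifold of dimension
$1+p(p+1)/2=1+n(n-1)/2$. The loss is
\begin{equation}
\label{eq:procrustes}
\ell(c,O;s,r,s'):=(c-r)^2-\phi(s)^\top O
\begin{pmatrix}\phi(s)-\gamma\phi(s')\\-r\end{pmatrix}.
\end{equation}
The first term gives $c=\E r=(1-\gamma)\E_\mu V$. The second has
expectation $-\tr(O^\top M)$, where
\begin{equation}
M:=\Big(\E\big[\phi(s)(\phi(s)-\gamma\phi(s'))^\top\big],\
-\E[r\,\phi(s)]\Big).
\end{equation}
The left block of $M$ is invertible by \eqref{eq:mix}. Write
$V-\E_\mu V=v\cdot\phi$. By the Bellman equation, $\ker M$ is spanned by
$(v,1)$.

Minimizing $-\tr(O^\top M)$ is an orthogonal Procrustes problem
\cite{Sch66}; we check that it has one local minimum. Complete $O$ to
$\tilde O\in SO(p+1)$, complete $M$ to $\tilde M$ with a row of zeros, and
set $\Sigma:=\tilde M\tilde O^\top$. For antisymmetric $\Omega$, the
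objective at $\exp(t\Omega)\tilde O$ is $-\tr(\exp(-t\Omega)\Sigma)$. At a
local minimum, the first derivative shows that $\Sigma$ is symmetric. The
second derivative, for a rotation in the plane of two eigenvectors, shows
that any two eigenvalues of $\Sigma$ have a nonnegative sum. One
eigenvalue is $0$, so all are nonnegative and
$\Sigma=(\tilde M\tilde M^\top)^{1/2}$.

Therefore $O=(MM^\top)^{-1/2}M$. In particular $\ker O=\ker M$, so $v$ is
read off from $O$. The output is $c/(1-\gamma)+v\cdot\phi=V$.
\end{proof}

The second term of \eqref{eq:procrustes} makes sense for any $p$ features
and any sampling distribution. Whenever the left block of $M$ is
invertible, the same proof shows that it computes the linear TD fixed
point with $p(p+1)/2$ parameters. With indicator features, $n(n+1)/2$
parameters thus suffice when $\mu$ is unknown or the data are off-policy.

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
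The currents of the complete graph form a space of dimension
$(n-1)(n-2)/2$. If the size is smaller, then $\Fl$ contains a nonzero
current $\Delta$. We exhibit a second derivative of $V(s_0)$ with a
non-real pole along $P+t\Delta$.

Let $H$ be the space of functions with mean $0$. The directions of $\X$
are all the linear operators $\eta$ on $H$, extended by $0$ on constants.
The operator $Z(t)$ preserves $H$ and equals $1/(1-\gamma)$ on constants.
So its restriction to $H$, which we still write $Z(t)$, has a non-real
pole $t_0$.

Let $\bar R:=R-\E_\mu R$, and let $\kappa$ be evaluation at $s_0$, as a
linear form on $H$. Both are nonzero. Up to a constant,
$V(s_0)=\kappa Z\bar R$, so at $P+t\Delta$
\begin{equation}
\label{eq:second}
\partial_\eta^2\,V(s_0)=2\gamma^2\,\kappa Z(t)\;\eta\;Z(t)\;\eta\;Z(t)\bar R.
\end{equation}
Neither $\kappa Z(t)$ nor $Z(t)\bar R$ tends to $0$ at $t_0$, because
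multiplying them by $\Id-\gamma P-t\gamma\Delta$ gives back $\kappa$ and
$\bar R$. Let $\kappa_0$, $Z_0$, $v_0$ be the leading Laurent coefficients
at $t_0$ of $\kappa Z(t)$, $Z(t)$ and $Z(t)\bar R$. Then \eqref{eq:second}
has a pole at $t_0$ provided $\kappa_0\eta Z_0\eta v_0\neq0$.

Take $\eta=ab$, with $a\in H$ and $b$ a real linear form on $H$. Then
$\kappa_0\eta Z_0\eta v_0=(\kappa_0a)(bZ_0a)(bv_0)$. This is a product of
three nonzero polynomials in $(a,b)$, so it is nonzero for some real $a$
and $b$. This contradicts Lemma~\ref{lem:poles}.
\end{proof}

\begin{cor}
\label{cor:multi}
Allow the losses to depend on $L$ consecutive transitions of a stationary
trajectory. Any such scheme that computes the value of a given state for
all irreducible chains on $Ln$ states has size at least $(n-1)(n-2)/2$.
\end{cor}

\begin{proof}
Take a positive transition matrix $P$ on $n$ states, and a nonconstant $R$
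with values in $\{0,1\}$. Define a chain on pairs $(s,i)$ with
$0\leq i<L$. It moves from $(s,i)$ to $(s,i+1)$ if $i<L-1$, and from
$(s,L-1)$ to $(s',0)$ with probability $P(s,s')$. The reward is $R(s)$ at
$(s,0)$ and $0$ elsewhere. The value of $(s,0)$ is the value of $s$ under
$P$ with decay factor $\gamma^L$.

Any $L$ consecutive transitions contain exactly one step of $P$. They are
determined by this step and by an independent uniform phase. Averaging
each loss over the phase gives a scheme of the same size on single
transitions of $P$, and Theorem~\ref{thm:scalar} applies.
\end{proof}

\section{Action Values and Model-Free Learning}
\label{sec:Q}

We now consider control, with $A$ actions in each state. An observation is
$(s,a,r,s')$, where $(s,a)$ is drawn from a fixed, known, positive
distribution. The model consists of an $nA\times n$ stochastic matrix $P$
and a vector $R\in\R^{nA}$, so it has $n^2A$ parameters. An algorithm is
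usually called \emph{model-free} if it stores $o(n^2A)$ numbers
\cite{SLW06}. For instance, $Q$-learning stores $nA$.

\begin{thm}
\label{thm:Q}
Any single loss that computes the optimal action-value function $Q^*$ on a
nonempty open set of laws has at least
\begin{equation}
n^2A-\frac{n(n-1)}2
\end{equation}
parameters. This bound is attained on the set of laws for which a given
deterministic policy is optimal.
\end{thm}

So a single loss saves less than a fraction $1/(2A)$ of the model. The
proof starts from Osband's principle \cite{Osb85,FZ16}: the Bellman gap
must be a linear combination of the derivatives of the loss. Symmetry of
the Hessian then yields one matrix that symmetrizes all the environments
sharing a minimizer. This is a disguised form of reversibility, and few
environments can share it.

\begin{proof}
Slightly raising the rewards along one optimal deterministic policy, by
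the same amount in each state, makes it the only optimal policy. So we may
assume that a fixed deterministic policy $\pi$ is optimal throughout the
open set. Let $\Pi$ be the $n\times nA$ matrix such that
$(\Pi Q)(s)=Q(s,\pi(s))$. Then $Q^*=(\Id-\gamma P\Pi)^{-1}R$ is smooth,
and Lemma~\ref{lem:normal} applies. There is one stage, so the whole
matrix $K_\xi:=\partial_xG(x_0,\xi)$ is symmetric.

For fixed $x$ near $x_0$, the Bellman gap of $f(x)$ is affine in $\xi$. It
vanishes on an open part of the affine space $\{G(x,\cdot)=0\}$, hence on
all of it. Therefore
\begin{equation}
\label{eq:osband}
R_\xi+\gamma P_\xi\Pi f(x)-f(x)=h(x)\,G(x,\xi)
\end{equation}
for a unique matrix $h(x)$, which is $C^1$ by (a). The rewards can be
varied freely, so $h:=h(x_0)$ has full row rank $nA$.

Differentiate \eqref{eq:osband} in $x$ at $x_0$, for $\xi\in\xi_0+\Fl$,
and multiply on the right by $h^\top$. With $C:=-\partial_xf(x_0)\,h^\top$
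we get
\begin{equation}
(\Id-\gamma P_\xi\Pi)\,C=hK_\xi h^\top.
\end{equation}
The right-hand side is symmetric. It is positive definite at $\xi_0$, so
$C$ is invertible and $Y:=\Pi C$ has full row rank $n$.

Let $\zeta\in\Fl$ change the model by $(\Delta,\beta)$. Then $\Delta Y$ is
symmetric. Multiplying $\Delta Y=Y^\top\Delta^\top$ by a right inverse of
$Y$ gives $\Delta=Y^\top D$ for some $n\times n$ matrix $D$. Since
$Y^\top DY$ is symmetric, so is $D$. Since the rows of $\Delta$ sum to
$0$, so do those of $D$. Such matrices $D$ form a space of dimension
$n(n-1)/2$. Finally, \eqref{eq:osband} gives
$\beta=-\gamma\Delta\Pi f(x_0)$.

So the image of $\Fl$ in the $n^2A$-dimensional space of changes of the
model has dimension at most $n(n-1)/2$. The map
$\zeta\mapsto(\Delta,\beta)$ is onto, so $\Fl$ has codimension at least
$n^2A-n(n-1)/2$.

To attain the bound, use the second term of \eqref{eq:procrustes}, with
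indicator features, on the transitions with $a=\pi(s)$. This gives the
value function of $\pi$ with $n(n+1)/2$ parameters. For each of the other
$n(A-1)$ pairs $(s,a)$, add a squared loss with $n$ parameters that fits
the mean reward and the law of $s'$. Together these determine $Q^*$.
\end{proof}

\section{The Dirichlet Norm and Approximate Values}

Fewer parameters suffice if some bias is accepted. For instance, $m$
rounds of fitted value iteration use $mn$ parameters and leave an error of
order $\gamma^m$. We now find the best that least-squares methods can do
with this budget.

A \emph{least-squares scheme with $m$ functions} fits functions
$g_1,\dots,g_m$ of the state, jointly or in stages. Each loss is a
quadratic form in $r$ and in the values at $s$ and $s'$ of the current and
earlier functions. The output $\hat V$ is a linear combination of the
$g_i$. All coefficients may depend on $\gamma$ but not on the state space,
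and we require the minimizers to be unique.

The \emph{error} of the scheme is the supremum of $\mix{\hat V-V}/\mix V$
over all finite irreducible chains, sampled on-policy, and all bounded
real rewards with $V\neq0$. Set
\begin{equation}
\rho:=\frac{\gamma}{1+\sqrt{1-\gamma^2}},\qquad
\tau:=\frac{\sqrt{1-\gamma^2}}\gamma=\frac{\rho^{-1}-\rho}2.
\end{equation}

\begin{thm}
\label{thm:ls}
Every least-squares scheme with $m$ functions has error at least
$\rho^{m+1}$. For even $m$, error at most $2\rho^m$ is achieved by $m$
successive regressions in the mixed norm.
\end{thm}

As $\gamma\to1$ we have $\ln(1/\rho)\sim\sqrt{2(1-\gamma)}$. So the number
of functions needed grows like the square root of the horizon, whereas
fitted value iteration uses a number linear in the horizon.

The lower bound is a quantitative form of the argument with real poles,
through a Bernstein--Walsh inequality. The upper bound is the splitting of
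a matrix by its symmetric part, due to Concus, Golub and Widlund
\cite{CG76,Wid78}, with Chebyshev acceleration. The point is that each
step of this splitting minimizes a loss on single transitions.

\begin{proof}
\emph{Lower bound.} Let $\varepsilon<\infty$ be the error. Let $\lambda$
be a complex number with $|\lambda|<1$. For $N\geq3$ large enough,
$\lambda$ is interior to the convex hull of the $N$-th roots of unity. So
there is a random walk $P$ on $\mathbb Z/N\mathbb Z$, with positive
entries, such that $\chi(s):=\exp(2\pi is/N)$ satisfies
$P\chi=\lambda\chi$ and $P^*\chi=\bar\lambda\chi$.

The scheme is linear in the rewards, so we may use $r=\chi(s)$ and take
real parts. The normal equations involve only the operators $\Id$, $P$ and
$P^*$. Their solution is therefore $g_j=w_j\chi$, where $w\in\mathbb C^m$
solves
\begin{equation}
(K_0+\lambda K_1+\bar\lambda K_2)\,w=c_0+\bar\lambda c_1
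\end{equation}
for matrices and vectors that depend only on the scheme. The matrix on the
left is block triangular. Its diagonal blocks are Hermitian, and they are
positive definite because minimizers are unique.

If the output is $\sum_ja_jg_j$, then since $V=\chi/(1-\gamma\lambda)$,
the relative error is the modulus of
\begin{equation}
\psi:=1-(1-\gamma\lambda)\,a\cdot w.
\end{equation}
Taking real parts does not change this ratio, because $\chi$ and
$\bar\chi$ are orthogonal for the mixed norm.

Now restrict to $\lambda=\gamma+it\sqrt{1-\gamma^2}$ with $-1<t<1$. Both
$\lambda$ and $\bar\lambda$ are affine in $t$. By Cramer's rule, $\psi$
extends to a rational function of $t$ of degree at most $m+1$. As in
Lemma~\ref{lem:poles}, $w$ and $\psi$ have no pole outside
$\R\cup\{\infty\}$. We have $|\psi|\leq\varepsilon$ on $[-1,1]$. On the
other hand $1-\gamma\lambda$ vanishes at $t=-i\tau$, so $\psi(-i\tau)=1$.

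The map $t=(z+z^{-1})/2$ sends the open unit disk conformally onto the
complement of $[-1,1]$ in the Riemann sphere, and sends $i\rho$ to
$-i\tau$. The poles of $\psi$ correspond to at most $m+1$ real points
$z_j\in(-1,1)$, counted with multiplicity. The function
$\psi\prod_j(z-z_j)/(1-z_jz)$ is holomorphic in the disk and bounded by
$\varepsilon$ on the circle. By the maximum principle at $z=i\rho$,
\begin{equation}
\varepsilon\geq\prod_j
\left(\frac{\rho^2+z_j^2}{1+\rho^2z_j^2}\right)^{1/2}\geq\rho^{m+1}.
\end{equation}

\emph{Upper bound.} Start from $g_0:=0$. Obtain $g_{j+1}$ by minimizing
the loss \eqref{eq:revloss} for $f=g_{j+1}-g_j$, with the reward replaced
by the Bellman gap $r+\gamma g_j(s')-g_j(s)$. Let
$S:=\Id-\gamma(P+P^*)/2$, so that $\mix f^2=\scal f{Sf}$. The normal
equation is $S(g_{j+1}-g_j)=(\Id-\gamma P)(V-g_j)$. Hence
\begin{equation}
V-g_j=W^jV,\qquad W:=\tfrac\gamma2\,S^{-1}(P-P^*).
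\end{equation}

The operator $W$ is antisymmetric for the mixed norm. Let $f$ be a complex
eigenvector with $\norm f_\mu=1$, and set $z:=\scal{\bar f}{Pf}$, so that
$|z|\leq1$. The eigenvalue has modulus
$\gamma|\operatorname{Im}z|/(1-\gamma\operatorname{Re}z)$. This is at most
$1/\tau$, since
$\gamma\operatorname{Re}z+\sqrt{1-\gamma^2}\,|\operatorname{Im}z|\leq1$.
So $i\tau W$ is self-adjoint with spectrum in $[-1,1]$.

Let $T_m$ be the Chebyshev polynomial, and write
$T_m(i\tau X)/T_m(i\tau)=\sum_{j=0}^ma_jX^j$. The $a_j$ are real and sum
to $1$. The output $\hat V:=\sum_ja_jg_j$ then satisfies
\begin{equation}
V-\hat V=\frac{T_m(i\tau W)\,V}{T_m(i\tau)}.
\end{equation}
We conclude because $|T_m|\leq1$ on $[-1,1]$, and
$|T_m(i\tau)|=(\rho^{-m}+\rho^m)/2$ for even $m$.
\end{proof}

For a reversible policy $W=0$, and the first regression is already exact,
in agreement with \cite{Oll18}.

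\section{Discussion and Conclusion}

\paragraph{Ways around the lower bound.} Each known method with $O(n)$
parameters leaves the framework at a precise point. TD solves $n$
equations that are affine in the law, but their Jacobian is not symmetric.
Gradient TD finds a critical point of an expected loss with $2n$
parameters, but the Hessian is not definite. A loss on two independent
transitions, namely the product of their Bellman gaps when they start from
the same state and $0$ otherwise, computes $V$ with $n$ parameters
\cite{FLL19}, but its expectation is not affine in the law. Symmetry,
definiteness and affine dependence are the three ingredients of
Lemma~\ref{lem:poles}, so none of them can be dropped.

\paragraph{What is not covered.} The quadratic bounds concern exact
computation. For approximate computation we have a sharp rate only within
least-squares schemes. For graphs other than trees and complete graphs, we
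do not know whether $e+1$ is attained. We also leave open the cost of a
loss that returns an optimal policy without any value, since our argument
differentiates the output.

\paragraph{Conclusion.} For reversible policies, the value function
minimizes a loss with one parameter per state. For general policies,
obtaining it by minimizing losses on single transitions takes half as many
parameters as the model, and a single loss for the optimal action values
takes most of the model. So the failure of TD to be a gradient descent is
the price of its small size, and no change of loss on the same data can
repair it.

\end{document}
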